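# Increasing Batch Size Removes the Bias of Stochastic Gradient Descent with Momentum at Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

The output of stochastic gradient descent with momentum (SGDM) is in general a biased estimate of the minimizer, and averaging independent runs does not reduce this bias. We determine how many stochastic gradients are needed to remove it. With a constant learning rate, a constant momentum weight, and an exponentially increasing batch size, halving every batch has the same effect as delaying the run by one stage. This fact yields an exactly unbiased estimator with finite expected cost and the optimal order of mean squared error, under a Hölder condition of any order $\nu>0$ at the minimizer. More generally, for every $\nu\in[0,1]$ and $2\le p<\infty$, we find the optimal expected cost of bias $\epsilon$ with bounded $p$-th moment, up to factors independent of $\epsilon$. Exact unbiasedness is possible if and only if $p(1-\nu)<2$. The lower bounds answer a question of Asi, Carmon, Jambulapati, Jin, and Sidford in the negative: an almost surely bounded estimator with logarithmic cost does not exist.

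**Keywords:** increasing batch size; multilevel Monte Carlo; oracle complexity; stochastic gradient descent with momentum; unbiased estimation

## 1 Introduction

Stochastic gradient descent (SGD) and SGD with momentum (SGDM) are usually judged by the error of a single run. In this paper, we study the bias $\|\mathbb E\hat\theta-\theta^\star\|$ of the output $\hat\theta$, where $\theta^\star$ is the minimizer. The bias limits the accuracy of averaging independent runs (Zhang et al., 2013). It also accumulates when $\hat\theta$ is used inside another optimizer, as in proximal and bilevel methods (Asi et al., 2021; Hu et al., 2023).

**Table 1.** Estimators of $\theta^\star$. Cost is the expected number of stochastic gradients, except in (1), where it counts samples. The exponent $\nu$ is defined in Assumption 1, and $\Gamma_{\nu,p}$ in (4). Result (1) is from Blanchet and Glynn (2015) and Blanchet et al. (2019), and result (2) is from Asi et al. (2021).

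| Estimator | Setting | Bias | Error | Cost |
|---|---|---|---|---|
| (1) Exact empirical minimizers | Twice differentiable losses | $0$ | Finite variance | Finite |
| (2) Multilevel SGD | Lipschitz, strongly convex | $\epsilon$ | Variance $O(\log\frac1\epsilon)$ | $O(\log\frac1\epsilon)$ |
| **SGDM [Theorem 3.2]** | $\nu>0$ | $0$ | Variance $O(\frac{\sigma^2}{\mu^2n})$ for large $n$ | $n$ |
| **SGDM [Theorem 3.3]** | $0\le\nu\le1$ | $\epsilon$ | $p$-th moment $O(1)$ | $O(\Gamma_{\nu,p}(\epsilon))$ |
| **Any [Theorem 3.4]** | $p(1-\nu)\ge2$ | $\epsilon$ | $p$-th moment $O(1)$ | $\Omega(\Gamma_{\nu,p}(\epsilon))$ |

The two earlier results in Table 1 use the randomized telescoping of McLeish (2011) and Rhee and Glynn (2015). One writes $\theta^\star$ as a sum of expected differences between successive approximations and samples the $\ell$-th difference with probability $\pi_\ell$. For SGD, a difference that costs $2^\ell$ has second moment of order $2^{-\ell}$. The cost $\sum_\ell\pi_\ell2^\ell$ and the variance $\sum_\ell2^{-\ell}/\pi_\ell$ cannot both be finite, so Asi et al. truncate the sum. The resulting estimator has heavy tails. They left open whether an almost surely bounded estimator with logarithmic cost exists, and showed that one would give a nearly linear-time algorithm for private nonsmooth convex optimization. Blanchet and Glynn avoid truncation by comparing a sample with its two halves, but they solve each empirical problem exactly.

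Our starting point is the work of Kamo and Iiduka (2025). They analyzed SGDM in which the learning rate and momentum weight stay constant and all noise reduction comes from an exponentially growing batch size, a schedule advocated by Smith et al. (2018). Their analysis and later ones (Glowacki et al., 2026; Fazla et al., 2026) concern the error of one run. We observe that the same schedule allows the comparison with two halves to be made inside the optimizer.

### 1.1 Contribution

1. The first contribution is an **exactly unbiased** estimator based on SGDM (Theorem 3.2). It stores $O(1)$ vectors, evaluates each sample at most twice, and allows nonsmooth sample losses. The extra cost and variance due to debiasing are of lower order. The second evaluation cannot be avoided (Theorem 3.1).

2. The second contribution is the **optimal cost of bias $\epsilon$** for every Hölder exponent $\nu\in[0,1]$ and every finite moment $p\ge2$ (Theorems 3.3 and 3.4). The cost is constant, polylogarithmic, or polynomial in $1/\epsilon$ according as $p(1-\nu)$ is less than, equal to, or greater than $2$.

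3. The third contribution is a **negative answer to the question of Asi et al.** An estimator with bias $\epsilon$ and almost sure error at most $M\ge1$ needs $\Omega(1/(M\epsilon))$ stochastic gradients when $M\epsilon$ is small. We also show that their variance–cost product $\log^2(1/\epsilon)$ is optimal (Section 3.3).

## 2 Mini-batch SGDM for Estimating the Minimizer

### 2.1 Risk minimization

Let $f\colon\mathbb R^d\to\mathbb R$ be a differentiable empirical or expected loss. Let $G(\theta,\xi)$ be a measurable stochastic gradient computed from a sample $\xi$, and put $e(\theta,\xi):=G(\theta,\xi)-\nabla f(\theta)$. For a random vector $X$, write $\|X\|_p:=(\mathbb E\|X\|^p)^{1/p}$, with the usual meaning for $p=\infty$. Let $1/p+1/p'=1$.

**Assumption 1.** Let $\nu\in[0,1]$, $p\in[2,\infty]$, and $q:=(1+\nu)p$. The following hold for all $\theta\in\mathbb R^d$.

**(A1)** There are $\theta^\star$ and $0<\mu\le L$ such that
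$$\mu\|\theta-\theta^\star\|^2\le\langle\nabla f(\theta),\theta-\theta^\star\rangle,\qquad \|\nabla f(\theta)\|^2\le L\langle\nabla f(\theta),\theta-\theta^\star\rangle .$$
The initial point satisfies $\|\theta_0-\theta^\star\|\le D$.

**(A2)** $\mathbb E\,e(\theta,\xi)=0$ and $\|e(\theta,\xi)\|_q\le\sigma$.

**(A3)** There are $\rho\ge0$ and a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ such that
$$\|\nabla f(\theta)-H(\theta-\theta^\star)\|\le\rho\|\theta-\theta^\star\|^{1+\nu},\qquad \|e(\theta,\xi)-e(\theta^\star,\xi)\|_p\le\rho\|\theta-\theta^\star\|^{\nu}.$$

Every $L$-smooth, $\mu$-strongly convex function satisfies the two inequalities in (A1), and so do some nonconvex functions. When $\nu=0$, (A3) follows from (A1) and (A2) with $H=LI$ and $\rho=2\max\{L,\sigma\}$.

An *estimator* draws independent samples and evaluates $G$ at points and samples of its choice. It may be adaptive and randomized. It stops after $N$ evaluations and returns $\hat\theta$. Its stochastic first-order oracle (SFO) complexity is $\mathbb EN$.

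### 2.2 Mini-batch NSHB and its debiased version

We use the normalized stochastic heavy ball (NSHB) form of SGDM:
$$g_t=\frac1{b_t}\sum_{i=1}^{b_t}G(\theta_t,\xi_{t,i}),\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad\theta_{t+1}=\theta_t-\eta m_t,\tag{1}$$
where $m_{-1}=0$. Throughout the paper, the parameters are
$$\beta\in[0,1),\qquad 0<\eta\le\frac{1-\beta}{10L},\qquad K=\Big\lceil\frac{12}{\eta\mu}\Big\rceil,\qquad b_t=2^{\lfloor t/K\rfloor}.\tag{2}$$
The case $\beta=0$ is SGD. The unnormalized heavy ball method with learning rate $(1-\beta)\eta$ produces the same iterates as (1).

Since $b_{t+K}=2b_t$, we can attach two auxiliary runs $(\theta'_t)$ and $(\theta''_t)$ to a run $(\theta_t)$. Both start at $\theta_0$ with zero momentum. At their step $t$, they use the first and second halves, respectively, of the batch that the main run uses at step $t+K$. Each auxiliary run has the same law as the main run. For $\ell\ge1$, define
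$$\Delta_\ell:=\theta_{\ell K}-\tfrac12\big(\theta'_{(\ell-1)K}+\theta''_{(\ell-1)K}\big).\tag{3}$$
Computing $\Delta_\ell$ takes at most $2K2^\ell$ evaluations.

**Algorithm 1** (Debiased mini-batch NSHB)

*Require:* an integer $k\ge0$ and numbers $\pi_\ell\ge0$ $(\ell>k)$ with $\sum_\ell\pi_\ell\le1$.

1. Run (1) for $kK$ steps to obtain $\theta_{kK}$.
2. Independently select level $\ell$ with probability $\pi_\ell$. With the remaining probability, return $\hat\theta:=\theta_{kK}$.
3. Compute $\Delta_\ell$ from new samples and return $\hat\theta:=\theta_{kK}+\Delta_\ell/\pi_\ell$.

## 3 Bias of Mini-batch SGDM and the Cost of Removing It

### 3.1 One evaluation per sample

Ordinary SGDM uses a new sample for every evaluation. The following theorem shows that no schedule, stopping rule, or post-processing makes such a method unbiased with finite variance and cost. The proof is in Appendix A.2.

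**Theorem 3.1** (No unbiased estimator without sample reuse). *Consider the $C^\infty$ functions $f\colon\mathbb R\to\mathbb R$ with $\frac12\le f''\le2$, $|f'''|\le1$, and $|\theta^\star|\le1$. Suppose that each evaluation returns $f'(\theta)+Z$ with a new independent $Z\sim\mathcal N(0,1)$. Then there are no estimator and constant $M$ such that, for every such $f$,*
$$\mathbb E\hat\theta=\theta^\star,\qquad\|\hat\theta-\theta^\star\|_2\le M,\qquad\mathbb EN<\infty .$$

### 3.2 Increasing batch size with shared samples

Two evaluations per sample are enough.

**Theorem 3.2** (Unbiasedness of debiased NSHB). *Suppose that Assumption 1 holds with $p=2$ and $\nu>0$. Run Algorithm 1 with $\pi_\ell=2^{k-(1+\nu/2)\ell}$, and put $n:=K2^k$. For every $k\ge0$, we have $\mathbb E\hat\theta=\theta^\star$, and the variance and SFO complexity are finite. Moreover, as $k\to\infty$,*
$$\mathbb EN\le(1+o(1))\,n,\qquad\mathbb E\|\hat\theta-\theta^\star\|^2\le\frac{800\,\sigma^2/\mu^2+o(1)}{n}.$$
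*The $o(1)$ terms do not depend on $d$.*

The order $\sigma^2/(\mu^2n)$ is that of estimating a Gaussian mean, so even biased estimators cannot improve it.

The proof has four steps, which are carried out in Appendix A.3.

1. In coordinates given by the auxiliary point of Liu et al. (2020), the noiseless NSHB step contracts toward $\theta^\star$ (Lemma A.1). The growth of the batch size then gives $\|\theta_{\ell K}-\theta^\star\|_q=O(2^{-\ell/2})$ (Lemma A.3).
2. By (A3), the error is a linear function of the noise at $\theta^\star$, up to a remainder of order $2^{-(1+\nu)\ell/2}$ (Lemma A.4).
3. Because $\eta$ and $\beta$ are constant, this linear function is invariant under time shifts. It therefore cancels in (3), apart from the decayed noise of the first stage. Hence $\|\Delta_\ell\|_p=O(2^{-(1+\nu)\ell/2})$ (Lemma A.5).
4. The gain of $2^{-\nu\ell/2}$ makes the series for the cost and the variance converge together.

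For higher moments, define
$$\Gamma_{\nu,p}(\epsilon):=\begin{cases}1&\text{if }p(1-\nu)<2,\\ (\log\frac1\epsilon)^{p'}&\text{if }p(1-\nu)=2,\\ \epsilon^{-(\frac2{1+\nu}-p')}&\text{if }p(1-\nu)>2.\end{cases}\tag{4}$$

**Theorem 3.3** (Upper bound on SFO complexity). *Suppose that Assumption 1 holds, and let $0<\epsilon\le\frac12$. The implied constants below do not depend on $\epsilon$ or $d$.*

*(i) If $p<\infty$, then Algorithm 1 with $k=0$ and the probabilities (9) satisfies*
$$\|\mathbb E\hat\theta-\theta^\star\|\le\epsilon,\qquad\|\hat\theta-\theta^\star\|_p=O(1),\qquad\mathbb EN=O(\Gamma_{\nu,p}(\epsilon)).$$
*When $p(1-\nu)<2$, the bias can be made exactly zero.*

*(ii) If $p=\infty$, then Algorithm 1 followed by projection onto a ball attains bias at most $\epsilon$, error $O(\log^2\frac1\epsilon)$ almost surely, and*
$$\mathbb EN=O\big(\epsilon^{-\frac{1-\nu}{1+\nu}}\log^4\tfrac1\epsilon\big).$$

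### 3.3 Optimality

The next theorem applies to all estimators, including those that reuse samples any number of times. The proof is in Appendices A.4 and A.5.

**Theorem 3.4** (Lower bound on SFO complexity). *Let $\nu\in[0,1)$ and $p\in[2,\infty]$ satisfy $p(1-\nu)\ge2$. Consider the problems satisfying Assumption 1 with $d=1$, $\theta_0=0$, and $(\mu,L,D,\sigma,\rho)=(\frac12,2,1,8,16)$. There are $c,\epsilon_0>0$, depending only on $\nu$ and $p$, with the following property. If $0<\epsilon\le\epsilon_0$ and an estimator satisfies*
$$|\mathbb E\hat\theta-\theta^\star|\le\epsilon\quad\text{and}\quad\|\hat\theta-\theta^\star\|_p\le M$$
*on all these problems, then on one of them*
$$\mathbb EN+1\ge c\,(M+1)^{-p'}\,\Gamma_{\nu,p}(\epsilon).$$
*If $(\nu,p)\ne(0,2)$, it suffices to consider problems with bounded noise in which every sample loss is smooth and strongly convex.*

The theorem has three consequences.

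**Exact unbiasedness.** Let $p<\infty$. Letting $\epsilon\to0$ and using Theorem 3.3(i), we see that an unbiased estimator with uniformly bounded $p$-th moment and SFO complexity exists if and only if $p(1-\nu)<2$.

**Bounded estimators.** For $(\nu,p)=(0,\infty)$, we obtain
$$(M+1)(\mathbb EN+1)\ge c/\epsilon .\tag{5}$$
On $[-2,2]$, each hard sample loss is a convex Lipschitz function plus the regularizer $\theta^2/4$. These problems therefore belong to the setting of Asi et al. (2021). By (5), the almost sure error and the cost cannot both be polylogarithmic in $1/\epsilon$, which answers their question. Theorem 3.3(ii) shows that both can be polylogarithmic when $\nu=1$.

**Finite variance.** For $(\nu,p)=(0,2)$, we obtain $(M+1)^2(\mathbb EN+1)\ge c\log^2(1/\epsilon)$. The hard objectives are strongly convex, and their stochastic gradients have bounded second moments on $[-2,2]$. Thus the product of the variance and the cost in row (2) of Table 1 is optimal.

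### 3.4 Comparison with previous results

Randomized telescoping is due to McLeish (2011) and Rhee and Glynn (2015). The comparison of a sample with its two halves was applied to minimizers by Blanchet and Glynn (2015) and Blanchet et al. (2019). The existence of some unbiased estimator for sufficiently smooth losses is therefore not new. Theorem 3.2 obtains one from a streaming gradient method, with no exact solves, with dimension-free bounds of optimal order, and for any positive Hölder exponent. Extrapolation in the sample size or learning rate (Zhang et al., 2013; Dieuleveut et al., 2020) cancels only the leading term of the bias.

From Kamo and Iiduka (2025) we take the combination of constant $\eta$, constant $\beta$, and exponential batch growth. Our stages have a fixed number of steps, whereas theirs are measured in epochs. The linearization in Lemma A.4 is in the style of Polyak and Juditsky (1992).

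The closest precedent for the case $p=\infty$ of Theorem 3.4 is the work of Holtz et al. (2011). They relate the Hölder exponent of a function to the number of coin tosses needed to simulate it exactly. The oracle in Appendix A.5 adapts the rarely informative oracle of Arjevani et al. (2023). We know of no earlier matching bounds on the cost of reducing the bias of a minimizer.

## 4 Examples

This paper contains no numerical experiments. We give two problems to which Theorem 3.2 applies. In both, $\xi=(x,y)$ with $\|x\|\le1$.

**Logistic regression.** Let the sample loss be $\log(1+e^{-y\langle x,\theta\rangle})+\frac\mu2\|\theta\|^2$ with $y\in\{\pm1\}$. The noise is bounded and Lipschitz in $\theta$, and $\nabla^2f$ is Lipschitz. Assumption 1 holds with $\nu=1$ and every $p$.

**Median regression.** Let the sample loss be $|y-\langle x,\theta\rangle|+\frac\mu2\|\theta\|^2$. Suppose that the conditional densities of $y$ given $x$ are uniformly bounded and Lipschitz. Then $\nabla^2f$ is bounded and Lipschitz. The residuals at $\theta$ and $\theta^\star$ have different signs with probability $O(\|\theta-\theta^\star\|)$. Hence Assumption 1 holds with $p=2$ and $\nu=\frac12$, although the sample losses are not differentiable.

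### 4.1 Discussion and future work

**Averaging.** The average of $R$ independent outputs from Theorem 3.2 has exactly $1/R$ times the mean squared error of one output, however large $R$ is. This statement concerns expected total work. The longest of the $R$ runs can be much longer than a typical run.

**Limits of the results.** The stage length $K$ requires a lower bound on $\mu$. For $p=\infty$, our bounds agree only up to logarithmic factors. Inequality (5) excludes the proposed route to nearly linear-time private optimization, but it does not exclude other routes.

## 5 Conclusion

We showed that SGDM with constant parameters and a doubling batch size can be coupled with two delayed copies of itself so that the first-order noise cancels. This coupling gives an exactly unbiased estimator of the minimizer with the optimal order of mean squared error. For every Hölder exponent and every finite moment $p\ge2$, it also gives the optimal dependence of the SFO complexity on the bias. The matching lower bounds rule out bounded estimators with logarithmic cost for general strongly convex problems.

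## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.
- J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.
- J. Blanchet, P. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
- A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- A. Fazla, A. Upadhyay, E. C. Kaya, M. B. Sahin, and A. Hashemi. Why does adaptive batching help LLM pretraining? A perspective from unbounded variance. arXiv:2610.02355, 2026.
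- B. Glowacki, R. Kulik, and P. Soulier. Convergence of stochastic gradient descent with mini-batching and infinite variance. arXiv:2605.07184, 2026.
- O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 2011.
- Y. Hu, J. Wang, Y. Xie, A. Krause, and D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.
- D. Huang, J. Niles-Weed, J. Tropp, and R. Ward. Matrix concentration for products. *Foundations of Computational Mathematics*, 2022.
- K. Kamo and H. Iiduka. Increasing batch size improves convergence of stochastic gradient descent with momentum. *ACML*, 2025. arXiv:2501.08883.
- Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 1992.
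- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Annals of Probability*, 2016.
- S. Smith, P.-J. Kindermans, C. Ying, and Q. Le. Don't decay the learning rate, increase the batch size. *ICLR*, 2018.
- Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research*, 2013.

## Appendix A. Proofs of the Theorems

### A.1 Proposition and lemmas

Put
$$s:=\frac{1+\nu}2,\qquad\gamma:=\frac{\eta\mu}4,\qquad n_t:=2^{t/K}.$$
Then $b_t\ge n_t/2$ and $K\ge3/\gamma$. We use the following known inequality (Ricard and Xu, 2016; see also Huang et al., 2022, applied to matrices with one column).

**Proposition A.1.** *Let $2\le r<\infty$, and let $X,Y$ be random vectors with finite $r$-th moments and $\mathbb E[Y\mid X]=0$. Then*
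$$\|X+Y\|_r^2\le\|X\|_r^2+(r-1)\|Y\|_r^2 .$$
*In particular, the mean $\bar Y$ of $b$ independent copies of a centered vector $Y$ satisfies $\|\bar Y\|_r^2\le(r-1)\|Y\|_r^2/b$.*

Define
$$w_t:=\frac{\eta\beta}{1-\beta}m_{t-1},\qquad z_t:=\theta_t-\theta^\star-w_t,\qquad x_t:=(z_t,w_t)\in\mathbb R^{2d}.$$
From (1), we have $z_{t+1}=z_t-\eta g_t$ and $w_{t+1}=\beta(w_t+\eta g_t)$. Let $P(z,w):=z+w$ and $Bg:=\eta(-g,\beta g)$, so that $\|P\|\le\sqrt2$ and $\|B\|\le\sqrt2\eta$. Then
$$\theta_t-\theta^\star=Px_t,\qquad x_{t+1}=(z_t,\beta w_t)+Bg_t .$$
For $x=(z,w)$, the noiseless step and its linearization are
$$F(x):=(z,\beta w)+B\nabla f(\theta^\star+Px),\qquad Ax:=(z,\beta w)+BHPx .$$

**Lemma A.1.** *For all $x$, $\|F(x)\|\le(1-\gamma)\|x\|$ and $\|Ax\|\le(1-\gamma)\|x\|$.*

*Proof.* Let $y:=z+w$, and let $g$ be either $\nabla f(\theta^\star+y)$ or $Hy$. In both cases, $\mu\|y\|^2\le\langle y,g\rangle$ and $\|g\|^2\le L\langle y,g\rangle$. The squared norm of the image of $x$ is
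$$V=\|z\|^2+\beta^2\|w\|^2-2\eta\langle y,g\rangle+2\eta(1+\beta^2)\langle w,g\rangle+\eta^2(1+\beta^2)\|g\|^2 .$$
By Young's inequality, the last two terms sum to at most $\frac{1-\beta}2\|w\|^2+\frac{10\eta^2}{1-\beta}\|g\|^2$. Condition (2) gives $\frac{10\eta^2}{1-\beta}\|g\|^2\le\eta\langle y,g\rangle$. Hence
$$V\le\|z\|^2+\Big(1-\frac{1-\beta}2\Big)\|w\|^2-\eta\mu\|y\|^2 .$$
Since $\|y\|^2\ge\frac12\|z\|^2-\|w\|^2$ and $\frac{1-\beta}2\ge5\eta\mu$, we obtain $V\le(1-\frac{\eta\mu}2)\|x\|^2\le(1-\gamma)^2\|x\|^2$. ∎

**Lemma A.2.** *We have $(1-\gamma)^t\le n_t^{-4}$. Moreover, let $0\le a\le2$ and $c\ge0$. If nonnegative numbers $y_t$ satisfy $y_{t+1}\le(1-\gamma)y_t+\gamma c\,n_t^{-a}$, then*
$$y_t\le y_0n_t^{-4}+2c\,n_t^{-a}.$$

*Proof.* First, $(1-\gamma)^t\le e^{-3t/K}\le16^{-t/K}=n_t^{-4}$. Next, $2^{-a/K}\ge1-(2\ln2)/K\ge1-\gamma/2$. Therefore
$$(1-\gamma)2c\,n_t^{-a}+\gamma c\,n_t^{-a}=2c(1-\gamma/2)n_t^{-a}\le2c\,n_{t+1}^{-a}.$$
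Induction gives $y_t\le(1-\gamma)^ty_0+2c\,n_t^{-a}$. ∎

### A.2 Proof of Theorem 3.1

Suppose that such an estimator exists. For $|u|<\frac12$, let $\mathbb P_u$ be the law of its random seed and observations when $f'(\theta)=\theta-u$. The estimator stops almost surely, and Gaussian likelihood ratios are positive. Hence all the laws $\mathbb P_u$ have the same null sets.

Under $\mathbb P_0$, only countably many points are queried with positive probability. Fix $u$ outside this countable set. Then $u$ is almost surely never queried under $\mathbb P_u$. Let $Q(r)$ be the expected number of queries in $[u-r,u+r]$ under $\mathbb P_u$. Since $\mathbb E_uN<\infty$, dominated convergence gives $Q(r)\to0$ as $r\to0$.

Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $[-1,1]$. Fix $r>0$. For small $a>0$, the function with derivative
$$\theta-u-a\,\chi\big((\theta-u)/r\big)$$
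belongs to the class and has minimizer $u+a$. Let $\tilde{\mathbb P}$ be the corresponding law. The chain rule for relative entropy, which applies because $\mathbb E_uN<\infty$, gives $\mathrm{KL}(\mathbb P_u\|\tilde{\mathbb P})\le a^2Q(r)/2$. Also, $\int(\sqrt{d\mathbb P_u}-\sqrt{d\tilde{\mathbb P}})^2\le\mathrm{KL}(\mathbb P_u\|\tilde{\mathbb P})$. By unbiasedness and the Cauchy–Schwarz inequality,
$$\begin{aligned}a^2=\Big(\int(\hat\theta-u)\,(d\tilde{\mathbb P}-d\mathbb P_u)\Big)^2&\le2\big(\mathbb E_u(\hat\theta-u)^2+\tilde{\mathbb E}(\hat\theta-u)^2\big)\,\mathrm{KL}(\mathbb P_u\|\tilde{\mathbb P})\\&\le(2M^2+a^2)\,a^2Q(r).\end{aligned}$$
Dividing by $a^2$ and letting $a\to0$ gives $1\le2M^2Q(r)$ for every $r>0$. This contradicts $Q(r)\to0$. ∎

### A.3 Proofs of Theorems 3.2 and 3.3

In the three lemmas below, Assumption 1 holds with $p<\infty$. The letter $C$ denotes constants depending only on $\mu,\eta,D,\sigma,\rho$.

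**Lemma A.3.** *For $2\le r\le q$,*
$$\|\theta_t-\theta^\star\|_r^2\le\frac{2D^2}{n_t^4}+\frac{64(r-1)^2\eta\sigma^2}{\mu\,n_t}.$$

*Proof.* Let $e_t:=g_t-\nabla f(\theta_t)$. Then $x_{t+1}=F(x_t)+Be_t$, and $e_t$ is centered given the past. Proposition A.1, applied conditionally on the past, gives $\|e_t\|_r^2\le2(r-1)\sigma^2/n_t$. A second application, together with Lemma A.1, gives
$$\|x_{t+1}\|_r^2\le(1-\gamma)\|x_t\|_r^2+4(r-1)^2\eta^2\sigma^2/n_t .$$
Apply Lemma A.2 with $a=1$ and $c=16(r-1)^2\eta\sigma^2/\mu$, and use $\|x_0\|\le D$ and $\|P\|^2\le2$. ∎

For a sequence $v=(v_t)$, define $X_t[v]:=\sum_{i<t}A^{t-1-i}Bv_i$. Let $\bar e_t:=b_t^{-1}\sum_ie(\theta^\star,\xi_{t,i})$ be the batch noise at the minimizer.

**Lemma A.4.** *For all $t\ge0$, $\|\theta_t-\theta^\star-PX_t[\bar e]\|_p\le Cp^2n_t^{-s}$.*

*Proof.* Put $h_t:=\nabla f(\theta_t)-H(\theta_t-\theta^\star)$ and $d_t:=e_t-\bar e_t$. Then $x_{t+1}=Ax_t+B(\bar e_t+h_t+d_t)$, so
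$$x_t-X_t[\bar e]=A^tx_0+X_t[h]+X_t[d].$$
The first term has norm at most $Dn_t^{-4}$.

Since $q\le2p$, Lemma A.3 gives $\|\theta_t-\theta^\star\|_q\le Cp\,n_t^{-1/2}$. By (A3),
$$\|h_t\|_p\le\rho\|\theta_t-\theta^\star\|_q^{1+\nu}\le Cp^2n_t^{-s}.$$
We have $\|X_{t+1}[h]\|_p\le(1-\gamma)\|X_t[h]\|_p+\sqrt2\eta\|h_t\|_p$. Lemma A.2 with $a=s$ gives $\|X_t[h]\|_p\le Cp^2n_t^{-s}$.

Given the past, $d_t$ is a mean of $b_t$ independent and identically distributed centered vectors. Proposition A.1, (A3), and $\nu p\le q$ imply
$$\|d_t\|_p^2\le\frac{p\rho^2}{b_t}\|\theta_t-\theta^\star\|_q^{2\nu}\le Cp^3n_t^{-2s}.$$
Proposition A.1 also gives $\|X_{t+1}[d]\|_p^2\le(1-\gamma)\|X_t[d]\|_p^2+2\eta^2p\|d_t\|_p^2$. Lemma A.2 with $a=2s$ yields $\|X_t[d]\|_p\le Cp^2n_t^{-s}$. Adding the three bounds and applying $P$ proves the lemma. ∎

**Lemma A.5.** *There is $C_0\ge1$, depending only on $\mu,\eta,D,\sigma,\rho$, such that for all $\ell\ge1$,*
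$$\mathbb E\Delta_\ell=\mathbb E\theta_{\ell K}-\mathbb E\theta_{(\ell-1)K},\qquad\|\mathbb E\theta_{\ell K}-\theta^\star\|\le C_0p^22^{-s\ell},\qquad\|\Delta_\ell\|_p\le C_0p^22^{-s\ell}.$$

*Proof.* The identity holds because the three runs have the same law. The first bound follows from Lemma A.4, since $\mathbb EX_t[\bar e]=0$ and $n_{\ell K}=2^\ell$.

Let $\bar e'$ and $\bar e''$ be the batch noises at $\theta^\star$ of the auxiliary runs. By construction, $\bar e_{t+K}=\frac12(\bar e'_t+\bar e''_t)$. Since $A$ and $B$ do not depend on time,
$$X_{t+K}[\bar e]-\tfrac12\big(X_t[\bar e']+X_t[\bar e'']\big)=A^tX_K[\bar e].\tag{6}$$
For $t=(\ell-1)K$, the right side has $L^p$ norm at most $16^{-(\ell-1)}\sqrt2\eta K\sigma$. Applying Lemma A.4 to each of the three runs in (3) and using (6) gives the second bound. ∎

Suppose that $\pi_\ell>0$ exactly for $k<\ell\le J$, where $J\le\infty$. By Lemma A.5, $\sum_\ell\mathbb E\|\Delta_\ell\|<\infty$, and the expectations telescope. Thus $\mathbb E\hat\theta=\mathbb E\theta_{JK}$ if $J<\infty$, and $\mathbb E\hat\theta=\theta^\star$ if $J=\infty$. Moreover,
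$$\mathbb E\|\hat\theta-\theta_{kK}\|^p\le(C_0p^2)^p\sum_{k<\ell\le J}\pi_\ell^{1-p}2^{-sp\ell},\tag{7}$$
$$\mathbb EN\le K(2^k-1)+2K\sum_{k<\ell\le J}\pi_\ell2^\ell.\tag{8}$$

*Proof of Theorem 3.2.* We have $\sum_{\ell>k}\pi_\ell\le\sum_{\ell>k}2^{k-\ell}=1$ and $J=\infty$, so $\hat\theta$ is unbiased. Let $\tau_k:=\sum_{\ell>k}2^{-\nu\ell/2}$. This number is finite and tends to $0$ as $k\to\infty$. Inequalities (7) and (8) give
$$\|\hat\theta-\theta_{kK}\|_2^2\le16C_0^2\,\tau_k2^{-k},\qquad\mathbb EN\le(1+2\tau_k)K2^k .$$
Lemma A.3 with $r=2$ and the triangle inequality now give
$$\|\hat\theta-\theta^\star\|_2^2\le\big(64\eta\sigma^2/\mu+o(1)\big)2^{-k}.$$
Finally, $2^{-k}=K/n$ and $64K\eta\mu\le64\cdot12.1<800$. ∎

*Proof of Theorem 3.3.* (i) Let $k=0$. For $1\le\ell\le J$, put
$$\pi_\ell:=\tfrac13\,2^{-s\ell}\min\big\{1,\;S^{1/(p-1)}2^{-\ell/p}\big\},\qquad\text{where } S:=\sum_{\ell=1}^J2^{(1/p'-s)\ell}.\tag{9}$$
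Since $s\ge\frac12$, we have $\sum_\ell2^{-s\ell}<3$ and hence $\sum_\ell\pi_\ell<1$. Furthermore,
$$\sum_\ell\pi_\ell^{1-p}2^{-sp\ell}\le3^{p-1}\sum_\ell2^{-s\ell}\big(1+S^{-1}2^{\ell/p'}\big)\le4^p,\qquad\sum_\ell\pi_\ell2^\ell\le\tfrac13S^{p'}.$$
Therefore Lemma A.5, (7), and (8) give
$$\|\mathbb E\hat\theta-\theta^\star\|\le C_0p^22^{-sJ},\qquad\|\hat\theta-\theta_0\|_p\le4C_0p^2,\qquad\mathbb EN\le KS^{p'}.\tag{10}$$

The number $1/p'-s$ has the same sign as $p(1-\nu)-2$. If it is negative, take $J=\infty$. Then $S<\infty$ and the bias is zero. Otherwise, take the least $J$ with $C_0p^22^{-sJ}\le\epsilon$. If $1/p'=s$, then $S=J=O(\log\frac1\epsilon)$. If $1/p'>s$, then $S^{p'}=O(2^{(1-sp')J})=O(\epsilon^{-(1/s-p')})$. This proves (i).

(ii) Assumption 1 now holds for every finite $p$ with the same constants. For $0<\delta\le\frac12$, use (9) with $p:=2+\lceil\ln\frac1\delta\rceil$ and $J:=\lceil s^{-1}\log_2\frac1\delta\rceil$. Put $Y:=\|\hat\theta-\theta_0\|$ and $M_p:=4C_0p^2$. Project $\hat\theta$ onto the ball of radius $eM_p$ centered at $\theta_0$. By (10), the projection changes the mean by at most
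$$\mathbb E\big[Y\mathbf 1\{Y>eM_p\}\big]\le\frac{\mathbb EY^p}{(eM_p)^{p-1}}\le M_pe^{1-p}\le M_p\delta .$$
Hence the bias is at most $5C_0p^2\delta$.

We have $S\le J2^{(1-s)J}$, $p'=1+\frac1{p-1}\le2$, and $J=O(p)$. Thus $S^{p'}=O(J^2\delta^{-(1-s)/s})$, where $\frac{1-s}s=\frac{1-\nu}{1+\nu}\le1$. Taking $\delta$ to be a sufficiently small constant multiple of $\epsilon/\log^2\frac1\epsilon$ proves (ii). ∎

### A.4 Proof of Theorem 3.4 for $(\nu,p)\ne(0,2)$

Here $C$ denotes constants depending only on $\nu$. We may assume that $\mathbb EN<\infty$ on every problem.

**The problems.** Let $a_j:=4^{-sj}$. For integers $1\le j_0\le J$ to be chosen below, put $\mathcal J:=\{j_0,\dots,J\}$ if $0<\nu<1$, and $\mathcal J:=\{J\}$ if $\nu=0$. Define
$$W(u):=\sum_{j\in\mathcal J}a_j\cos(2^ju).$$
Then $|W|\le1$ and $|W'|\le C$. If $0<\nu<1$, we also have
$$|W'(u)-W'(v)|\le\sum_{j\ge1}2^{-\nu j}\min\{2,\,2^j|u-v|\}\le C|u-v|^\nu .$$

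Fix a smooth $\chi\colon\mathbb R\to[0,1]$ with support in $(-\frac12,\frac12)$ and $\chi(0)=1$. Set
$$\varphi(v):=v+c_0\,\chi(v)\,W(\arcsin v),$$
where the second term is zero outside the support of $\chi$. Choose $c_0>0$, depending only on $\nu$, so that $|\varphi'-1|\le\frac12$ and $|\varphi'(v)-\varphi'(\tilde v)|\le|v-\tilde v|^\nu$ for all $v\ne\tilde v$. Let $\Phi$ be a primitive of $\varphi^{-1}$. Then $\frac23\le\Phi''\le2$, and $\Phi''$ has $\nu$-Hölder constant at most $8$.

For $u\in\mathbb R$, let $\xi\sim\mathcal N(u,1)$, and take the sample loss
$$\Phi(\theta)-\sqrt e\,\theta\sin\xi .$$
Since $\sqrt e\,\mathbb E\sin\xi=\sin u$, the noise is bounded by $3$ and does not depend on $\theta$. The function $W$ is even and $\pi$-periodic, so the minimizer is
$$\theta^\star(u)=\varphi(\sin u)=\sin u+c_0\,\chi(\sin u)\,W(u).$$
It lies in $[-1,1]$ because $\varphi$ is increasing and $\varphi(\pm1)=\pm1$. Thus Assumption 1 holds with the stated constants and $H=\Phi''(\theta^\star)$.

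**Small bias forces correlation with high frequencies.** Draw $u\sim\mathcal N(0,1)$, and put $\kappa(\lambda):=\mathbb E[\chi(\sin u)\cos(\lambda u)]$. Then $\kappa(0)>0$, and three integrations by parts give $|\kappa(\lambda)|\le C|\lambda|^{-3}$. Since $\sin u$ is odd,
$$\mathbb E[\theta^\star(u)\cos(2^ju)]=\frac{c_0}2\sum_{i\in\mathcal J}a_i\big(\kappa(2^i-2^j)+\kappa(2^i+2^j)\big).$$
For $i\ne j$, we have $|2^i-2^j|\ge2^{j-1}$. Hence, for $j\in\mathcal J$, the right side is at least $\frac{c_0}2(a_j\kappa(0)-C8^{-j})$. As $a_j\ge4^{-j}$, we can fix $j_0$ so that this is at least $2c_1a_j$ for all $j\in\mathcal J$, where $c_1:=c_0\kappa(0)/8$.

Let $J$ be the largest integer with $c_1a_J\ge\epsilon$. For small $\epsilon$, we have $J\ge2j_0$. The bias is at most $\epsilon$ for every $u$, so
$$\mathbb E[\hat\theta\cos(2^ju)]\ge c_1a_j\qquad(j\in\mathcal J).\tag{11}$$

**Few samples give little correlation.** Let $\xi_1,\dots,\xi_n$ be the samples that the estimator evaluates, in order of first use, so that $n\le N$. The function $\Phi$ does not depend on $u$. Hence $n$ is a stopping time for the sample sequence, given the random seed, and $\hat\theta$ is a function of the seed and $\xi_1,\dots,\xi_n$. Given these data, $u$ is Gaussian with variance $1/(n+1)$, because the stopping rule contributes no factor depending on $u$ to the likelihood. Therefore
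$$\big|\mathbb E[\cos(2^ju)\mid\text{data}]\big|\le\exp\Big(-\frac{4^j}{2(n+1)}\Big).$$
Splitting the sum at $4^j=n+1$ and using $\frac12\le\frac1{p'}\le1$, we find
$$\sum_{j\ge1}4^{j/p'}\exp\Big(-\frac{4^j}{2(n+1)}\Big)\le C(n+1)^{1/p'}.$$

Multiply (11) by $4^{j/p'}$, sum over $j\in\mathcal J$, and condition on the data. Hölder's inequality and $\|\hat\theta\|_p\le M+1$ give
$$c_1\sum_{j\in\mathcal J}4^{(1/p'-s)j}\le C\,\mathbb E\big[|\hat\theta|(n+1)^{1/p'}\big]\le C(M+1)(\mathbb EN+1)^{1/p'}.$$
If $1/p'=s$, then $\nu>0$, and the sum equals $J-j_0+1$, which has order $\log\frac1\epsilon$. If $1/p'>s$, its last term has order $\epsilon^{-(1/(sp')-1)}$. Raising to the power $p'$ proves the bound on average over $u$, and hence for some $u$. ∎

### A.5 Proof of Theorem 3.4 for $(\nu,p)=(0,2)$

**The problems.** Let $r_j:=8^{-j}$, and let $J$ be the largest integer with $r_J\ge2\epsilon$. Draw independent uniform signs $\omega_1,\dots,\omega_J$. Put $y_j:=\sum_{i\le j}r_i\omega_i$ and $\chi(v):=\min\{1,(2-|v|)_+\}$. Define $f$ by
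$$f'(\theta):=\theta-\sum_{j=1}^Jr_j\omega_j\,\chi\Big(\frac{\theta-y_{j-1}}{2r_j}\Big).$$

The $j$-th term vanishes outside $I_j:=[y_{j-1}-4r_j,\;y_{j-1}+4r_j]$. It is constant on $[y_{j-1}-2r_j,\;y_{j-1}+2r_j]$, and this interval contains $y_J$ and, for $j<J$, also $I_{j+1}$. Hence at most one term has nonzero slope at any point. It follows that $\frac12\le f''\le\frac32$ almost everywhere and $\theta^\star=y_J$. The interval $I_j$ depends only on $(\omega_1,\dots,\omega_{j-1})$, and distinct values of this vector give disjoint intervals.

Put $I_0:=\mathbb R$ and $j(\theta):=\max\{j\le J:\theta\in I_j\}$. The intervals $I_j$, taken over all sign vectors, generate a finite partition of $\mathbb R$ into cells. A sample $\xi$ consists of one independent uniform variable on $[0,1]$ for each cell. Let $U$ be the variable of the cell containing $\theta$, and set
$$G(\theta,\xi):=f'(\theta)\,r_{j(\theta)}^{-2}\,\mathbf 1\{U\le r_{j(\theta)}^2\}.$$

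This stochastic gradient is unbiased, and it is noiseless when $j(\theta)=0$. When $j(\theta)=j\ge1$, we have $|f'(\theta)|\le\frac32(4+\frac87)r_j\le8r_j$, so its variance is at most $64$. Thus Assumption 1 holds with the stated constants and $H=1$.

**Each evaluation reveals few signs.** For an evaluation at $(\theta,\xi)$, put
$$k(U):=\max\{k\le J:U\le r_k^2\},\qquad i:=\min\{j(\theta),k(U)\}.$$
We reveal $U$ and $\omega_1,\dots,\omega_i$ to the estimator. This information determines $G(\theta,\xi)$. Indeed, these signs decide whether $j(\theta)\le i$. If so, they determine $j(\theta)$ and $f'(\theta)$. If not, then $j(\theta)>k(U)$ and $G(\theta,\xi)=0$.

Given $\theta$ and $U$, the index $i$ is a stopping time for the sign sequence. Therefore, conditionally on everything revealed so far, the unrevealed signs remain independent and uniform.

Let $R$ be the number of signs revealed so far. An evaluation that repeats an earlier pair of a sample and a cell leaves $R$ unchanged. For a new pair, $U$ is an independent uniform variable. Disjointness of the intervals then gives, for $k>R$,
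$$\mathbb P(i\ge k\mid\text{past})=r_k^2\,\mathbb P(\theta\in I_k\mid\text{past})\le r_k^2\,2^{-(k-1-R)}.$$
Hence one evaluation increases $r_R^{-2}$ by at most $\sum_{k>R}2^{-(k-1-R)}\le2$ in conditional expectation. Summing over the evaluations, the final value of $R$ satisfies
$$\mathbb E\,r_R^{-2}\le1+2\,\mathbb EN.\tag{12}$$

**Conclusion.** The bias bound gives $\mathbb E[\hat\theta\omega_j]\ge r_j-\epsilon\ge r_j/2$ for $1\le j\le J$. The unrevealed signs have conditional mean zero, so $\mathbb E[\hat\theta\omega_j]=\mathbb E[\hat\theta\omega_j\mathbf 1\{j\le R\}]$. Divide by $r_j$ and sum over $j$. The Cauchy–Schwarz inequality and (12) give
$$\frac J2\le\mathbb E\Big[|\hat\theta|\sum_{j=1}^Rr_j^{-1}\Big]\le\frac87\,\mathbb E\big[|\hat\theta|\,r_R^{-1}\big]\le\frac87(M+1)\sqrt{1+2\,\mathbb EN}.$$
Since $J$ has order $\log\frac1\epsilon$, the claimed bound holds on average over the signs, and hence for some sign vector. ∎
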